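\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\am}{\operatorname{am}}
\newcommand{\gm}{\operatorname{gm}}
\newcommand{\osc}{\operatorname{osc}}

\title{Short decompositions of symmetric $H^+$-tensors\\ and $M$-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Zuluaga characterized the symmetric $H^+$-tensors of order $m$ and dimension $n$ as sums of sparse $H^+$-tensors. Their decomposition has up to $\binom{n+m-1}{m}-n$ summands, and their identification problem has one power cone for each. We show that, for every order, reweighting $O(\eps^{-2}n^2\log m\log(mn))$ summands reproduces the forms of the tensor and of its comparison tensor within a factor $1\pm\eps$ at every point. For fixed $m$, $O(\eps^{-m}n\log^7n)$ summands suffice. Both bounds are optimal up to logarithmic factors unless $\eps$ is polynomially small in $n$: the first for $m\ge\log n$, the second for fixed $m$. As a consequence, symmetric $H^+$-tensors can be identified to any fixed relative margin, in one pass over their entries, by power cone problems whose size is nearly linear in $n$ for fixed $m$, and polynomial in $n$ and $\log m$ in general.
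\end{abstract}

\section{Introduction}

A real tensor of order $m$ and dimension $n$ is an array $\A=(a_{i_1\dots i_m})$ with indices in $[n]=\{1,\dots,n\}$. It is \emph{symmetric} if permuting the indices leaves each entry unchanged, and $\mathbb S_{m,n}$ denotes the space of such tensors. An \emph{$M$-tensor} has the form $t\mathcal I-\mathcal D$, where $\mathcal I$ is the unit diagonal tensor, $\mathcal D$ is entrywise nonnegative, and $t$ is at least the spectral radius of $\mathcal D$. The \emph{comparison tensor} $M(\A)$ has entries $|a_{i\dots i}|$ on the diagonal and $-|a_{i_1\dots i_m}|$ off it. One calls $\A$ an \emph{$H^+$-tensor} if its diagonal is nonnegative and $M(\A)$ is an $M$-tensor. These classes contain the Laplacian tensors of hypergraphs, and in even order they certify the nonnegativity of polynomials.

\citet{SZ} proved that a symmetric tensor is an $H^+$-tensor exactly when it is a sum of \emph{sparse} $H^+$-tensors, each having a single off-diagonal entry up to symmetry. Each summand is described by a power cone. Hence identification is a power cone problem with up to
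\[
N=\binom{n+m-1}{m}-n
\]
cones. This is $\Theta(n^m)$ for fixed $m$, and it is exponential when $m$ grows linearly with $n$. The power cones can be replaced by second-order cones \citep{Av,MW,Wa}, and the spectral radius also has an entropy formulation \citep{FG}, but these formulations still grow with the number of entries. Indeed, an exact decomposition needs a summand for every nonzero off-diagonal entry.

In this work we determine how many summands are needed when a pointwise relative error $\eps$ is allowed. We prove (Theorem~\ref{thm:main}) that
\begin{equation}\label{eq:r}
r(m,n,\eps)=\min\Big\{C\eps^{-2}n^2\log m\,\log(mn),\ \ (C/\eps)^m\,n\log^7n\Big\}
\end{equation}
summands suffice, where $C$ is an absolute constant. The bound does not depend on the magnitudes of the entries. Its first term removes the restriction to fixed order, and its second lowers the exponent of $n$ from $m$ to $1$. We deduce an identification procedure that solves only small power cone problems (Theorem~\ref{thm:id}), and we prove nearly matching lower bounds for both terms (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}). In particular, the exponent $m$ of $1/\eps$ is necessary.

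The closest earlier results concern spectral sparsification. For $m=2$, \citet{BSS} give the optimal bound $O(n/\eps^2)$, so our results are of interest for $m\ge3$. For even $m$ each summand is a sum of squares \citep{Re}, and sparsifying the Gram matrices by \citet{CHS} leaves $O(n^{m/2}/\eps^2)$ summands. Sparsifiers of nearly linear size are known for the hypergraph energy $\sum_ew_e\max_{i,j\in e}(z_i-z_j)^2$ \citep{KKTY,JLS,Lee} and for sums of norms \citep{JLLS}. That energy is comparable to the form of a Laplacian tensor after a change of variables, but it does not determine the form within $1\pm\eps$. Theorem~\ref{thm:lb1} shows that the two problems have different answers. On sign vectors, our problem reduces to the code sparsification of \citet{KPS}.

Several of our tools come from this literature. Protecting disjoint layers of terms and halving the rest follows \citet{KX} and \citet{OST}. Contraction of heavy edges and expander decomposition follow \citet{ST} and \citet{KKTY}. Our count of sign patterns is in the spirit of \citet{KPS}, and our use of Dudley's inequality follows \citet{RV}. What makes these tools apply to tensors is an integral formula for the summands (Lemma~\ref{lem:mix}) and a truncation with a sharp Lipschitz exponent (Lemma~\ref{lem:trunc}).

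Section~\ref{sec:pre} fixes notation and recalls known facts. Section~\ref{sec:main} proves the decomposition and identification theorems. Section~\ref{sec:eig} treats the minimum $H$-eigenvalue, Section~\ref{sec:lb} contains the lower bounds, and Section~\ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, $m,n\ge2$ and $\log$ has base $2$. The letter $C$ and the $O(\cdot)$ notation refer to absolute constants, unless $m$ is said to be fixed. Algorithms use exact real arithmetic, and conic problems and symmetric eigenvalue problems are taken to be solved exactly.

Let $\mathscr D$ be the set of the $N$ vectors $\alpha\in\mathbb Z_+^n$ that have coordinate sum $m$ and at least two nonzero coordinates. We call them \emph{terms}. For $\A\in\mathbb S_{m,n}$ write $\A x^m=\sum_ia_ix_i^m+\sum_{\alpha\in\mathscr D}c_\alpha x^\alpha$, and put
\[
F_\A(x)=\sum_ia_i|x_i|^m+\sum_{\alpha\in\mathscr D}c_\alpha x^\alpha .
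\]
Thus $F_\A(x)=\A x^m$ if $m$ is even or $x\ge0$. The \emph{size} of $\A$ is the number of nonzero $c_\alpha$. It is the number of power cones needed in the test of \citet{SZ}, each of dimension at most $\min(m,n)+1$. We write $\lambda_{\min}$ for the minimum $H$-eigenvalue.

\begin{theorem}[{\citealp{Qi13}; \citealp[Thm.~4.9]{KSB}}]\label{thm:known}
Let $\A\in\mathbb S_{m,n}$.
\begin{enumerate}[label=(\roman*)]
\item If all $c_\alpha\le0$, then $\lambda_{\min}(\A)=\min\{\A x^m:x\ge0,\ \sum_ix_i^m=1\}$, and $\A$ is an $M$-tensor if and only if this number is nonnegative.
\item $\A$ is an $H^+$-tensor if and only if there is a positive vector $d$, called a \emph{scaling}, with $a_id_i^m\ge\sum_\alpha\frac{\alpha_i}{m}|c_\alpha|d^\alpha$ for all $i$.
\end{enumerate}
\end{theorem}

In the variables $x_i^m$, the minimum in (i) is a power cone problem with one cone per nonzero $c_\alpha$. It also yields a scaling of an $H^+$-tensor. Indeed, on each connected component of $M(\A)$ the minimizer is the positive Perron vector, and its eigenvalue equation gives (ii).

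For $x\in\R^n$ write $x_i=\tau_i|x_i|$ with $\tau\in\{\pm1\}^n$, and set $y_i=|x_i|^m$ and $z_i=|x_i|^{m/2}$. For a term $\alpha$ let $p_i=\alpha_i/m$, and let
\[
\am_\alpha=\sum_ip_iy_i,\qquad \gm_\alpha=\prod_iy_i^{p_i}=|x^\alpha| .
\]
Let $\A$ be a symmetric $H^+$-tensor. After the substitution $x_i\mapsto d_ix_i$, Theorem~\ref{thm:known}(ii) gives the decomposition of \citet{SZ}:
\begin{equation}\label{eq:dec}
F_\A(x)=\sum_ib_i|x_i|^m+\sum_\alpha w_\alpha f_\alpha(x),\qquad f_\alpha(x)=\am_\alpha-\sigma_\alpha x^\alpha\ge0 .
\end{equation}
Here $b_i\ge0$, $w_\alpha\ge0$ and $\sigma_\alpha\in\{\pm1\}$. Each $f_\alpha$ belongs to a sparse $H^+$-tensor, and setting every $\sigma_\alpha=1$ gives $F_{M(\A)}$. Any other choice of nonnegative weights in \eqref{eq:dec} again defines an $H^+$-tensor.

We say that $\tau$ \emph{violates} $\alpha$ if $\sigma_\alpha\tau^\alpha=-1$, and we let $\chi_\alpha(\tau)\in\{0,1\}$ indicate this. When $\{\pm1\}^n$ is identified with $\mathbb F_2^n$, the function $\chi_\alpha$ is affine with linear part $\alpha\bmod2$. Moreover,
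\[
f_\alpha=\am_\alpha-\gm_\alpha+2\chi_\alpha\gm_\alpha .
\]

\begin{definition}
An \emph{$\eps$-sparsifier} of a symmetric $H^+$-tensor $\A$ is a symmetric $H^+$-tensor $\tilde\A$ such that, on all of $\R^n$,
\[
|F_{\tilde\A}-F_\A|\le\eps F_\A\qquad\text{and}\qquad|F_{M(\tilde\A)}-F_{M(\A)}|\le\eps F_{M(\A)} .
\]
\end{definition}

This notion is invariant under positive scalings of the variables, so we may always work with \eqref{eq:dec}. Two more standard results will be used.

\begin{theorem}[\citealp{War,PR}]\label{thm:warren}
Any $k\ge1$ real polynomials of degree at most $m$ in $\nu$ variables take at most $(Cmk)^\nu$ sign patterns in $\{-,0,+\}^k$.
\end{theorem}

\begin{theorem}[{Dudley's inequality; \citealp[Thm.~8.1.6]{Ve}}]\label{thm:dudley}
Let $(X_h)_{h\in T}$ be a centered process with subgaussian increments in a metric whose covering numbers are $\mathcal N(\zeta)$. Put $I=\int_0^\infty\sqrt{\log\mathcal N(\zeta)}\,d\zeta$. For $t\ge1$, we have $\sup_{h,h'}|X_h-X_{h'}|\le C\sqrt t\,I$ with probability at least $1-e^{-t}$.
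\end{theorem}

The usual statement also involves the diameter of $T$, which is $O(I)$.

\section{Short decompositions of symmetric $H^+$-tensors}\label{sec:main}

We shorten \eqref{eq:dec} in rounds. Each round protects a set of terms, and doubles or deletes each remaining term at random.

\begin{definition}\label{def:halv}
A family $(g_\alpha)_{\alpha\in\mathscr D}$ of nonnegative functions on $\R^n$ is \emph{$R$-halvable} if the following holds. For every $\E\subseteq\mathscr D$ with $s=|\E|\ge R$ and all positive weights $w$ on $\E$, there is a \emph{core} $\mathscr K\subseteq\E$ with $|\mathscr K|\le s/4$ such that, for every $\E'\subseteq\E\setminus\mathscr K$ and $t\ge1$, independent uniform signs $\xi_\alpha$ satisfy
\[
\Big|\sum_{\alpha\in\E'}\xi_\alpha w_\alpha g_\alpha(x)\Big|\le\sqrt{\frac{tR}{s}}\ \sum_{\alpha\in\E}w_\alpha g_\alpha(x)\quad\text{for all }x\in\R^n
\]
with probability at least $1-e^{-t}$.
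\end{definition}

\begin{lemma}\label{lem:halv}
Let $(g_\alpha)$ and $(g'_\alpha)$ be $R$-halvable, let $w\ge0$, and let $0<\eps,\delta\le1/2$. Repeated halving gives weights $\tilde w\ge0$, supported on $O(R\eps^{-2}\log(1/\delta))$ terms of the support of $w$. With probability at least $1-\delta$, they preserve both $\sum_\alpha w_\alpha g_\alpha$ and $\sum_\alpha w_\alpha g'_\alpha$ within a factor $1\pm\eps$ at every point.
\end{lemma}

\begin{proof}
Let $s_0=CR\eps^{-2}\log(1/\delta)$. While the support has $s>s_0$ terms, let $\E'$ consist of its terms outside both cores, so that $|\E'|\ge s/2$. Multiply the weights on $\E'$ by $1+\xi_\alpha$, after replacing $\xi$ by $-\xi$ if that deletes more terms. At most $3s/4$ terms remain.

For each $j\ge0$, at most one round starts with $(4/3)^js_0<s\le(4/3)^{j+1}s_0$. In that round use $t_j=j+\ln(4/\delta)$. The failure probabilities sum to at most $2\sum_je^{-t_j}\le\delta$. The relative errors sum to at most $\sum_j\sqrt{t_j(3/4)^jR/s_0}\le\eps/2$ if $C$ is large. Hence the accumulated factor lies in $[1-\eps,1+\eps]$.
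\end{proof}

In the next two subsections the signs $\sigma_\alpha$ are arbitrary but fixed.

\subsection{Tensors of arbitrary order}

We first write $f_\alpha$ as a positive mixture of simple functions of $\alpha$. For $\theta\in([m]\cup\{\infty\})^n$ and $\tau\in\{\pm1\}^n$, let
\[
\psi_\alpha=\begin{cases}1&\text{if }\alpha_j\ge\theta_j\text{ for some }j,\\2\chi_\alpha(\tau)&\text{otherwise,}\end{cases}
\qquad
\bar\psi_\alpha=\mathbf 1[2\alpha_j\ge\theta_j\text{ for some }j]+\chi_\alpha(\tau).
\]
Note that $\chi_\alpha\le\psi_\alpha\le2\bar\psi_\alpha$.

\begin{lemma}\label{lem:mix}
Fix $x\in\R^n$. For $u>0$ put $q_j=\min(y_j/u,1)^{1/m}$. Let $\mathbb E_u$ denote expectation over independent $\theta_j$ with $\Pr[\theta_j>k]=q_j^k$ for $k\in[m]$. Then for every term $\alpha$,
\[
f_\alpha(x)=\int_0^\infty\sum_{i:\,y_i>u}\frac{\alpha_i}{m}\,\mathbb E_u\psi_\alpha\,du,
\qquad\text{and}\qquad
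\mathbb E_u\bar\psi_\alpha\le3\,\mathbb E_u\psi_\alpha .
\]
\end{lemma}

\begin{proof}
Let $P(u)=\sum_{i:y_i>u}p_i$, so that $\am_\alpha=\int_0^\infty P(u)\,du$. The function $u\mapsto\prod_j\min(y_j,u)^{p_j}=uq^\alpha$ is continuous and rises from $0$ to $\gm_\alpha$. Outside finitely many points its derivative is $P(u)q^\alpha$. Hence $\gm_\alpha=\int_0^\infty P(u)q^\alpha\,du$. The formula follows because $\mathbb E_u\psi_\alpha=1-q^\alpha+2\chi_\alpha q^\alpha$.

The indicator in $\bar\psi_\alpha$ has expectation at most $1-q^{2\alpha}\le2(1-q^\alpha)\le2\mathbb E_u\psi_\alpha$. Together with $\chi_\alpha\le\psi_\alpha$, this gives the inequality.
\end{proof}

\begin{proposition}\label{prop:all}
The family $(f_\alpha)$ is $R$-halvable with $R=Cn^2\log m\log(mn)$.
\end{proposition}

\begin{proof}
Let $\lambda=\lfloor s/(16n^2\log m)\rfloor\ge1$. Fix $i\in[n]$ and put $v_\alpha=w_\alpha\alpha_i$.

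\emph{Step 1: the core.} We extract $\lambda$ disjoint \emph{layers} from $\E$. Each is built from the terms outside the earlier layers, and is the union of two sets.
\begin{enumerate}[label=(\alph*)]
\item For each pair $(j,l)$ with $j\in[n]$ and $0\le l\le\log m$ in turn, choose a \emph{representative}. This is a term of largest $v_\alpha$ among those with $\alpha_j\ge2^l$ that are not yet representatives, if such a term exists.
\item Scan the terms by decreasing $v_\alpha$, and put $\alpha$ in the \emph{basis} if $\chi_\alpha$ is not in the $\mathbb F_2$-span of the functions already there.
\end{enumerate}
A layer has at most $n(\log m+1)+n+1\le4n\log m$ terms. The core is the union of all layers over all $i$, so it has at most $s/4$ terms.

\emph{Step 2: witnesses.} Fix $i$ and a layer $\mathscr H$. To each pair $(\theta,\tau)$ we attach a list of \emph{witnesses}, each with a value. If $2^l\le\theta_j<2^{l+1}$ and $(j,l)$ has a representative $\beta$, then $(j,\theta_j)$ is a witness of value $v_\beta$. Note that $2\beta_j\ge\theta_j$ in this case. Each violated basis term $\beta$ is also a witness, of value $v_\beta$.

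Sort the witnesses by their values $\mu_1\ge\mu_2\ge\cdots$, and pad the list with blanks of value $0$. The representatives are distinct, so
\begin{equation}\label{eq:wit}
\sum_k\mu_k\le\sum_{\beta\in\mathscr H}v_\beta\bar\psi_\beta .
\end{equation}

Let $\alpha\in\E'$. If $\alpha_j\ge\theta_j$, then $(j,\theta_j)$ is a witness of value at least $v_\alpha$. Also, $\chi_\alpha$ is a fixed sum of basis functions $\chi_\beta$ with $v_\beta\ge v_\alpha$. So if $v_\alpha>\mu_k$, the first $k-1$ witnesses determine $\psi_\alpha$. In particular, $\psi_\alpha=0$ if $v_\alpha>\mu_1$. It follows that $(v_\alpha\psi_\alpha)_{\alpha\in\E'}=\sum_{k\ge0}b^k$, where
\[
b^k_\alpha=v_\alpha\psi_\alpha\,\mathbf 1[\mu_{2^{k+1}}<v_\alpha\le\mu_{2^k}],
\]
and that the first $2^{k+1}$ entries of the list determine $b^k$.

Each entry has at most $nm+n+2\le(mn)^2$ possibilities. So $b^k$ takes at most $(mn)^{2^{k+2}}$ values as $(\theta,\tau)$ varies. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-t}/(2n)$,
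\begin{equation}\label{eq:good}
|\langle\xi,b^k\rangle|\le\sqrt{Ct\,2^k\log(mn)}\ \|b^k\|_2\quad\text{for all }k,\theta,\tau .
\end{equation}
Call the layer \emph{good} if \eqref{eq:good} holds. By Markov's inequality, with probability at least $1-e^{-t}$, more than half of the layers are good for every $i$. Assume this event.

\emph{Step 3: summation.} Given $i,\theta,\tau$, put $W=\sum_{\alpha\in\E}v_\alpha\bar\psi_\alpha$. The right side of \eqref{eq:wit} is at most $2W/\lambda$ for at least half of the layers, and hence for some good layer. For that layer,
\[
\|b^k\|_2^2\le2\mu_{2^k}\|b^k\|_1,\qquad\sum_k2^k\mu_{2^k}\le\frac{4W}{\lambda},\qquad\sum_k\|b^k\|_1\le2W .
\]
By \eqref{eq:good} and the Cauchy--Schwarz inequality,
\[
\Big|\sum_{\alpha\in\E'}\xi_\alpha w_\alpha\alpha_i\psi_\alpha\Big|\le4\sqrt{\frac{Ct\log(mn)}{\lambda}}\ \sum_{\alpha\in\E}w_\alpha\alpha_i\bar\psi_\alpha .
\]
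Now apply $\mathbb E_u$, sum over the $i$ with $y_i>u$, and integrate over $u$. Lemma~\ref{lem:mix} gives the inequality of Definition~\ref{def:halv}.
\end{proof}

\subsection{Tensors of fixed order}

For $m\ge3$, the function $\sqrt{f_\alpha}$ need not be Lipschitz in $z$ near the coordinate hyperplanes. We therefore truncate it. Fix $\eta$ with $1/(10n)\le\eta\le1/2$. Omitting the subscript $\alpha$, put
\[
\phi=\am-\gm,\qquad g^+=\min\Big\{\am,\frac{\phi}{1-\eta}\Big\},\qquad g^-=2\am-g^+ .
\]
Let $g_\alpha=g^-$ if $\alpha$ is violated, and $g_\alpha=g^+$ otherwise. If a coordinate in the support of $\alpha$ vanishes, then $g^+=g^-=\am$. So the signs assigned to zero coordinates do not matter. Let $\osc_\alpha(z)$ be the largest value of $z_i-z_j$ over $i,j$ in the support of $\alpha$.

\begin{lemma}\label{lem:trunc}
\begin{enumerate}[label=(\roman*)]
\item $|g_\alpha-f_\alpha|\le2\eta f_\alpha$.
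\item $g_\alpha\ge\osc_\alpha(z)^2/(2m)$. If $\alpha$ is violated, then $g_\alpha\ge\am_\alpha$. If it is not violated and $\osc_\alpha(z)=0$, then $g_\alpha=0$.
\item As functions of $z\ge0$, both $\sqrt{g^+}$ and $\sqrt{g^-}$ are $\Lambda$-Lipschitz for the maximum norm on the support of $\alpha$, where $\Lambda^2=C\eta^{2-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi\le g^+\le\phi/(1-\eta)$ and $\phi\le f_\alpha$. Since $|g_\alpha-f_\alpha|=g^+-\phi$, part (i) follows.

For (ii), note that $g^-\ge\am\ge g^+\ge\phi$. As observed by \citet{Al}, $\gm\le(\sum_ip_iz_i)^2$, so $\phi$ is at least the variance of $z$ under $p$. Every nonzero $p_i$ is at least $1/m$, so this variance is at least $\osc_\alpha(z)^2/(2m)$. Finally, $\phi=0$ when $\osc_\alpha(z)=0$.

For (iii), by continuity we may take $z>0$. Along a segment, $\sqrt{g^+}$ is continuous and piecewise analytic. Since $\sqrt{\am}$ is $1$-Lipschitz, it is enough to bound the gradient of $\sqrt\phi$ where $\phi>0$ and $\kappa=\am/\gm\le1/\eta$. For $j$ in the support put $t_j=y_j/\gm$. We have $\partial\phi/\partial z_j=2p_j(y_j-\gm)/z_j$, so the Cauchy--Schwarz inequality gives
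\[
\|\nabla\sqrt\phi\|_1^2\le\frac S\phi,\qquad S=\gm\sum_jp_j\frac{(t_j-1)^2}{t_j}.
\]
Applying the AM--GM inequality to $m-1$ of the factors of $\gm^m$ gives $\gm^m\le y_j\big(\tfrac m{m-1}\am\big)^{m-1}$. Hence $1/t_j\le e\kappa^{m-1}$.

If $\kappa\ge2$, then $\phi\ge\am/2$, and $(t-1)^2/t\le t+1/t$ gives $S\le(1+e\kappa^{m-2})\am$. If $\kappa<2$, use
\[
\phi=\gm\sum_jp_j(t_j-1-\ln t_j),\qquad t-1-\ln t\ge\frac{(t-1)^2}{2\max(t,1)},
\]
to get $S\le2^me\,\phi$. In both cases $S/\phi\le4e\,\eta^{2-m}$, which settles $g^+$.

Because $g^+\le\am\le g^-$, the change in $\sqrt{g^-}$ between two points is at most twice the change in $\sqrt{\am}$ plus the change in $\sqrt{g^+}$. This settles $g^-$.
\end{proof}

\begin{proposition}\label{prop:fixed}
The family $(g_\alpha)$ is $R$-halvable with $R=Cm^{10}\eta^{2-m}n\log^7n$.
\end{proposition}

\begin{proof}
Put $\ell=m\log n$, so that $s\le2^\ell$ and $\Lambda\le2^{O(\ell)}$. Choose a positive integer $J=O(\ell)$ with $2^J\ge2\sqrt{2m}\,ns\Lambda$, and set
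\[
\gamma=\frac1{8\ell},\qquad\lambda=\Big\lfloor\frac s{56nJ\ell}\Big\rfloor\ge1,\qquad h_\alpha(x)=\sqrt{w_\alpha g_\alpha(x)} .
\]
By homogeneity, we only need to consider $x$ in $\mathbb X=\{x:\sum_{\alpha\in\E}h_\alpha(x)^2\le1\}$.

\emph{Step 1: contracting heavy terms.} A term has \emph{level} $k$ if $4^k\le w_\alpha<4^{k+1}$, and it is \emph{$k$-heavy} if its level is at least $k+J$. The supports of the $k$-heavy terms split $[n]$ into connected components, which we call the \emph{nodes} of level $k$. A component is \emph{solvable} if some sign vector violates none of its terms.

Let $\Sigma_k$ consist of the sign vectors that violate no $k$-heavy term in a solvable node and equal $+1$ on the other nodes. It is a product, over the nodes, of affine spaces over $\mathbb F_2$. Let $\mathbb X_k$ consist of the points with signs in $\Sigma_k$ for which $z$ is constant on every node and zero on the unsolvable nodes.

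Given $x\in\mathbb X$, define $x^k\in\mathbb X_k$ node by node. If $x$ violates a $k$-heavy term in the node, set its coordinates to zero. Otherwise keep the signs and replace $z$ by its minimum on the node. Heavy terms satisfy $g_\alpha(x)\le4^{-k-J}$, so by Lemma~\ref{lem:trunc}(ii) each $z_i$ changes by at most $n\sqrt{2m}\,2^{-k-J}$. For $\alpha$ of level $k$ put $\hat h_\alpha=h_\alpha(x^k)$. Lemma~\ref{lem:trunc}(iii) and the choice of $J$ give
\begin{equation}\label{eq:hat}
|\hat h_\alpha-h_\alpha(x)|\le1/s,\qquad\text{and hence}\qquad\sum_{\alpha\in\E}\hat h_\alpha^2\le4 .
\end{equation}

Let $\E_k$ be the set of terms of level $k$ for which $g_\alpha$ does not vanish identically on $\mathbb X_k$. The other terms of level $k$ have $\hat h_\alpha=0$. Let $\mathscr V_k$ be the set of nodes met by $\E_k$. We claim that
\begin{equation}\label{eq:nodes}
\sum_k|\mathscr V_k|\le3mnJ .
\end{equation}
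Insert the terms by decreasing weight. Call a term \emph{essential} if it joins components, raises the $\mathbb F_2$-rank of the inserted exponent vectors, or makes a solvable component unsolvable. Each of these happens at most $n$ times.

Suppose that a node of level $k$ meets no essential term with level in $[k,k+J)$. Then each term of these levels that meets the node lies inside it. If the node is solvable, the function $\chi_\alpha$ of such a term is constant on the solutions of the node, because the rank does not rise. The constant is $0$, because the node stays solvable. So, whether or not the node is solvable, these terms vanish on $\mathbb X_k$, and the node is not in $\mathscr V_k$. An essential term meets at most $m$ nodes for each of $J$ values of $k$, which proves \eqref{eq:nodes}.

\emph{Step 2: clusters.} For $Q\in\mathscr V_k$, let $\deg Q$ be the number of terms of $\E_k$ that meet $Q$, and put $\mu(Q)=\gamma\deg Q+\lambda$. For $\Cl\subseteq\mathscr V_k$, let $\E(\Cl)$ consist of the terms of $\E_k$ whose nodes all lie in $\Cl$. Let $L_\alpha(z)$ be the sum of $(z_i-z_j)^2$ over the pairs $i<j$ in the support of $\alpha$. Then $\osc_\alpha^2\le L_\alpha\le m^3g_\alpha$. Consider the condition
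\begin{equation}\label{eq:poin}
\min_{\bar z\in\R}\sum_{Q\in\Cl}\mu(Q)(z_Q-\bar z)^2\le\frac4\gamma\sum_{\alpha\in\E(\Cl)}L_\alpha(z)\quad\text{for all }z\in\R^{\Cl}.
\end{equation}

If \eqref{eq:poin} fails at $z$, then some threshold on $z$ splits $\Cl$ into parts $\Cl_1,\Cl_2$ such that fewer than $\min\{\mu(\Cl_1),\mu(\Cl_2)\}$ terms of $\E(\Cl)$ meet both. This is Cheeger's argument. If there were no such threshold, let $\bar z$ be a $\mu$-median of $z$, and let $v$ be the positive or the negative part of $z-\bar z$. Integrating over the level sets of $v^2$ gives
\[
\sum_Q\mu(Q)v_Q^2\le\sum_\alpha\osc_\alpha(v^2)\le2\Big(\sum_\alpha\osc_\alpha(v)^2\Big)^{1/2}\Big(\frac1\gamma\sum_Q\mu(Q)v_Q^2\Big)^{1/2}.
\]
Thus $\sum_Q\mu(Q)v_Q^2\le(4/\gamma)\sum_\alpha\osc_\alpha(v)^2$. The oscillations of the two parts add up to $\osc_\alpha(z)$, so \eqref{eq:poin} would hold at $z$.

Starting from $\mathscr V_k$, split in this way until every part satisfies \eqref{eq:poin}. Call the final parts \emph{clusters}, and put all cut terms in the core. Charge each cut to the side with fewer nodes. A node is charged at most $\log n$ times, so by \eqref{eq:nodes} the number of cut terms is at most
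\[
\log n\sum_k\mu(\mathscr V_k)\le s/8+3nJ\ell\lambda .
\]

\emph{Step 3: bases.} In a cluster $\Cl$ of level $k$, regard the $\chi_\alpha$ with $\alpha\in\E(\Cl)$ as $\mathbb F_2$-valued functions on $\Sigma_k$. Extract $\lambda$ disjoint sets of terms, each a basis for the span of the terms not extracted before it. Put these bases in the core. For a term of $\E(\Cl)$ outside the core, $\chi_\alpha$ is then a linear combination of each one of the $\lambda$ bases.

The functions $\chi_\beta$ of the $k$-heavy terms are constant on $\Sigma_k$. So a basis has at most $1+\rho(\Cl)$ elements, where $\rho(\Cl)$ is the $\mathbb F_2$-rank of the exponents in $\E(\Cl)$ modulo the heavy exponents. Clusters of one level use disjoint nodes, so their ranks add. The total is at most the number of rank-raising terms with level in $[k,k+J)$. Summing over $k$ gives $\sum_\Cl\rho(\Cl)\le nJ$.

By \eqref{eq:nodes}, the bases contain at most $4mnJ\lambda$ terms in all. Hence the core has at most $s/8+7nJ\ell\lambda\le s/4$ terms.

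\emph{Step 4: covering numbers.} Let $T=\{(h_\alpha(x))_{\alpha\in\E'}:x\in\mathbb X\}$. Fix $\zeta\in[1/s,1]$ and $x\in\mathbb X$. For a cluster $\Cl$ of level $k$, let $z$ and $\tau\in\Sigma_k$ describe $x^k$. Let $\bar z$ be the $\mu$-mean of $z$ on $\Cl$, and put $\Delta=2^{-k}\zeta/\Lambda$. Call a node \emph{exceptional} if $|z_Q-\bar z|>\Delta$. Call the cluster \emph{high} if $\bar z>2\Delta$, and \emph{low} otherwise.

We define $(z',\tau')$ by changing $(z,\tau)$ on the nonexceptional nodes only. In a high cluster, replace $z_Q$ by $\bar z$. In a low cluster, replace $z_Q$ by $0$ and the signs by those of a fixed $\tau^0\in\Sigma_k$. Then $\tau'\in\Sigma_k$. Let $h'_\alpha$ be the value of $h_\alpha$ at $(z',\tau')$, for $\alpha\in\E(\Cl)$. Magnitudes change by at most $3\Delta$, and signs change only where $z'=0$. Therefore
\begin{equation}\label{eq:prime}
|h'_\alpha-\hat h_\alpha|\le6\zeta .
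\end{equation}

Let $D_\Cl$ be $\gamma^{-1}$ times the $\mu$-measure of the exceptional nodes, plus, if $\Cl$ is high, the number of violated terms of $\E(\Cl)$ that meet no exceptional node. By \eqref{eq:poin}, the first contribution is at most $4m^3\Lambda^2(\gamma\zeta)^{-2}\sum_{\alpha\in\E(\Cl)}\hat h_\alpha^2$. By Lemma~\ref{lem:trunc}(ii), each term counted in the second has $\hat h_\alpha\ge\zeta/\Lambda$. So \eqref{eq:hat} gives
\[
\sum_\Cl D_\Cl\le D:=\frac{20m^3\Lambda^2}{\gamma^2\zeta^2}.
\]

Suppose that $D_\Cl<\lambda$. Then $\Cl$ has no exceptional node. If it is low, then $z'=0$. If it is high, then $z'$ is constant and some basis has no violated term, so no term of $\E(\Cl)$ outside the core is violated. In both cases $h'_\alpha=0$ on $\E(\Cl)\cap\E'$.

For each cluster with $D_\Cl\ge\lambda$, record its name, its type, and its exceptional nodes, of which there are at most $D_\Cl/\lambda$. On $\E(\Cl)$, the vector $\chi(\tau')$ differs in at most $D_\Cl$ places from $0$ if $\Cl$ is high, and from $\chi(\tau^0)$ if $\Cl$ is low. Some basis contains at most $D_\Cl/\lambda$ of these places. Record that basis and those places. This determines $\chi_\alpha(\tau')$ on $\E(\Cl)\cap\E'$. The whole record consists of $O(D/\lambda)$ symbols from an alphabet of size $2^{O(\ell)}$.

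Given the record, the numbers $h'_\alpha$ depend on at most $2D/\lambda$ real parameters. These are the values $(z'_Q)^{2/m}$, one for each recorded cluster and one for each exceptional node. Each $(h'_\alpha)^2$ is the minimum or the maximum of two polynomials of degree at most $m$ in these parameters, and $h'_\alpha\le8$. So the integers $\lfloor h'_\alpha/\zeta\rfloor$ are determined by the signs of $O(s^2)$ such polynomials.

By Theorem~\ref{thm:warren}, at most $2^{O(\ell D/\lambda)}$ integer vectors arise over all records. By \eqref{eq:hat} and \eqref{eq:prime}, that many balls of radius $8\zeta$ in the maximum norm cover $T$. Hence
\[
\log\mathcal N(16\zeta)\le\frac{B^2}{\zeta^2}\quad\text{for }\frac1s\le\zeta\le1,\qquad\text{where }B^2=\frac{Cm^3\ell^5\Lambda^2n}{s}.
\]

\emph{Step 5: chaining.} For $h\in T$ let $X_h=\sum_{\alpha\in\E'}\xi_\alpha h_\alpha^2$. The set $T$ contains $0$ and lies in the Euclidean unit ball. So $\sum_\alpha(h_\alpha^2-\tilde h_\alpha^2)^2\le4\|h-\tilde h\|_\infty^2$ for $h,\tilde h\in T$, and the increments are subgaussian in the maximum norm. For radii $\zeta<16/s$, use the trivial bound $\log\mathcal N(\zeta)\le s\log(3/\zeta)$. The entropy integral is then
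\[
O\big(B\log s+\sqrt{(\log s)/s}\big)=O(B\ell).
\]
Theorem~\ref{thm:dudley} gives the inequality of Definition~\ref{def:halv} with $R=Cm^3\ell^7\Lambda^2n$, as claimed.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$, and let $r=r(m,n,\eps)$ be as in \eqref{eq:r}. Every $H^+$-tensor $\A\in\mathbb S_{m,n}$ has an $\eps$-sparsifier that is the sum of a nonnegative diagonal tensor and at most $r$ sparse $H^+$-tensors. These are positive multiples of summands of \eqref{eq:dec}.

Given a scaling of $\A$ and $0<\delta\le1/2$, a randomized polynomial-time procedure finds such a sparsifier with at most $r\log(1/\delta)$ summands, with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:halv} to two families, one with the signs of $\A$ and one with all $\sigma_\alpha=1$. The numbers $b_i$ in \eqref{eq:dec} are kept. Proposition~\ref{prop:all} then gives the first bound in \eqref{eq:r}.

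For the second bound we may assume $\eps\ge1/n$, since otherwise $N\le\eps^{-m}$ and $\A$ itself will do. Use Proposition~\ref{prop:fixed} with $\eta=\eps/10$, and Lemma~\ref{lem:halv} with accuracy $\eps/4$. By Lemma~\ref{lem:trunc}(i), the sum $\sum_\alpha\tilde w_\alpha f_\alpha$ differs from $\sum_\alpha w_\alpha f_\alpha$ by a factor between
\[
\Big(1-\frac\eps4\Big)\frac{1-\eps/5}{1+\eps/5}\ge1-\eps\qquad\text{and}\qquad\Big(1+\frac\eps4\Big)\frac{1+\eps/5}{1-\eps/5}\le1+\eps .
\]
The number of terms is $O(m^{10}(10/\eps)^mn\log^7n\log(1/\delta))$, and $m^{10}$ is absorbed into $C^m$.

The cores are computed by sorting, Gaussian elimination over $\mathbb F_2$, and the eigenvalue problems that test \eqref{eq:poin}. Taking $\delta=1/2$ gives the existence statement.
\end{proof}

\subsection{Identifying symmetric $H^+$-tensors with small power cone problems}

Theorem~\ref{thm:main} starts from a scaling, which is not available when $\A$ is still to be tested. We now remove this requirement.

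By Theorem~\ref{thm:known}(ii), $\A$ is not an $H^+$-tensor if some $a_i<0$, or if $a_i=0$ and $i$ occurs in a nonzero entry. After deleting unused indices and rescaling the variables, we may therefore assume that all $a_i=1$. By Theorem~\ref{thm:known}(i), $\A$ is then an $H^+$-tensor if and only if
\[
\vartheta(\A):=\max\Big\{\sum_\alpha|c_\alpha|x^\alpha:\ x\ge0,\ \sum_ix_i^m=1\Big\}\le1 .
\]

\begin{theorem}\label{thm:id}
Let $0<\eps\le1/2$, $K=\lceil\log(2N)\rceil$ and $\eps'=\eps/(6K\log n)$. There is a randomized procedure that reads the coefficients $c_\alpha$ once, in any order, and with probability at least $3/4$ returns $\vartheta(\A)$ within a factor $1\pm\eps$. It stores $O(K^2r(m,n,\eps'))$ coefficients, and each power cone problem that it solves has at most that many cones.

This number is $\eps^{-m}n(\log n)^{O(1)}$ for fixed $m$, and it is at most $\eps^{-2}$ times a polynomial in $n$ and $\log m$ for all $m$.
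\end{theorem}

\begin{proof}
Write $\vartheta=\vartheta(\A)$, and let $q=\log n$. We first attach diagonal entries to the arriving coefficients, using the greedy load balancing rule of \citet{AAG}. When $c_\alpha$ arrives, choose $b^\alpha\in\R^n_+$ such that
\[
\B_\alpha x^m=\sum_ib^\alpha_ix_i^m-|c_\alpha|x^\alpha
\]
defines an $M$-tensor. This is one power cone constraint. Among such vectors, choose one that minimizes the $q$-norm of the sum of all vectors chosen so far. Let $b$ be the final sum.

The tensor with form $\vartheta\sum_ix_i^m-\sum_\alpha|c_\alpha|x^\alpha$ is an $M$-tensor. Its decomposition \eqref{eq:dec} supplies feasible vectors $\hat b^\alpha$ whose sum $\hat b$ satisfies $\|\hat b\|_\infty\le\vartheta$. Let $\Phi=\|\cdot\|_q^q$. By the greedy choice and convexity in each coordinate, step $\alpha$ increases $\Phi$ by at most
\[
\Phi(b+u+\hat b^\alpha)-\Phi(b+u),
\]
where $u$ is the sum of the earlier vectors $\hat b^\beta$. Summing over the steps gives $2\Phi(b)\le\Phi(b+\hat b)$. Hence
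\[
\|b\|_\infty\le\|b\|_q\le\frac{\|\hat b\|_q}{2^{1/q}-1}\le3\vartheta\log n .
\]

Next we add the tensors $\B_\alpha$, as they arrive, along a binary tree of depth $K$, following \citet{BS}. At each internal vertex, add the two children, which gives an $M$-tensor. Find a scaling of this tensor by power cone optimization, and apply Theorem~\ref{thm:main} with accuracy $\eps'$ and $\delta=2^{-K-2}$. At any time, $O(K)$ tensors of size $O(Kr(m,n,\eps'))$ are stored.

Let $\B=\sum_\alpha\B_\alpha$, and let $\tilde\B$ be the tensor at the root. With probability at least $3/4$, all $x\ge0$ satisfy
\[
|\tilde\B x^m-\B x^m|\le2K\eps'\,\B x^m\le2K\eps'\|b\|_\infty\sum_ix_i^m\le\eps\vartheta\sum_ix_i^m .
\]
By Theorem~\ref{thm:known}(i), $\vartheta=-\lambda_{\min}(\B-\operatorname{diag}b)$. So the number $-\lambda_{\min}(\tilde\B-\operatorname{diag}b)$, given by one more power cone problem, is within $\eps\vartheta$ of $\vartheta$. The last assertion follows from \eqref{eq:r} and $N\le\min\{n^m,(m+1)^n\}$.
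\end{proof}

\section{Minimum $H$-eigenvalue of $M$-tensors}\label{sec:eig}

Because its error is relative at every point, one sparsifier serves a whole family of problems.

\begin{corollary}\label{cor:eig}
Let $\A$ be a symmetric $M$-tensor, and let $\tilde\A$ be the sparsifier from Theorem~\ref{thm:main}. Let $\B$ be any symmetric tensor with nonpositive off-diagonal entries. Then
\[
\lambda_{\min}((1-\eps)\A+\B)\le\lambda_{\min}(\tilde\A+\B)\le\lambda_{\min}((1+\eps)\A+\B).
\]
If $\B$ is an $M$-tensor, then $\lambda_{\min}(\tilde\A+\B)$ is within a factor $1\pm\eps$ of $\lambda_{\min}(\A+\B)$. The same statements hold for all principal subtensors.
\end{corollary}

\begin{proof}
Add $\B x^m$ to $(1-\eps)\A x^m\le\tilde\A x^m\le(1+\eps)\A x^m$, and minimize as in Theorem~\ref{thm:known}(i). For the second statement use $\B x^m\ge0$. For a principal subtensor, set the other variables to zero.
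\end{proof}

\begin{example}
The Laplacian tensor of an $m$-uniform hypergraph has the form $\sum_e(\sum_{i\in e}x_i^m-m\prod_{i\in e}x_i)$, so the all-ones vector is a scaling. The analytic connectivity of \citet{Qi14} is the least value of $\lambda_{\min}$ over its principal subtensors of dimension $n-1$. Theorem~\ref{thm:main} finds a weighted subhypergraph with at most $r(m,n,\eps)$ edges, without solving any conic problem. By Corollary~\ref{cor:eig}, it has the same analytic connectivity within a factor $1\pm\eps$, however small that quantity is.
\end{example}

\section{Lower bounds on the number of summands}\label{sec:lb}

The following bounds apply even if the sparsifier may use monomials that do not occur in $\A$.

\begin{theorem}\label{thm:lb1}
Let $0<\eps\le1/5$ and $\nu=\lfloor n/2\rfloor$. There is an $M$-tensor $\A\in\mathbb S_{m,n}$ such that every $\tilde\A\in\mathbb S_{m,n}$ with $|F_{\tilde\A}-F_\A|\le\eps F_\A$ on $\R^n_+$ has size at least
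\[
\tfrac12\,\nu\min\{\nu,\lfloor(5\eps)^{-m}\rfloor\}.
\]
\end{theorem}

\begin{proof}
Let $d=\min\{\nu,\lfloor(5\eps)^{-m}\rfloor\}$. Take a $d$-regular bipartite graph $G$ with $\nu$ left vertices $i$ and $\nu$ right vertices $j$, and let
\[
\A x^m=\sum_{ij\in G}\Big(\frac{m-1}mx_i^m+\frac1mx_j^m-x_i^{m-1}x_j\Big).
\]
Suppose that $\tilde\A$ has size less than $\nu d/2$. Then there is a left vertex $i$ such that fewer than $d/2$ off-diagonal monomials of $\tilde\A$ have $x_i$ as their only left variable. From each of these monomials choose a variable other than $x_i$. Let $S$ consist of the neighbors of $i$ that were not chosen, so that $|S|\ge d/2$.

Let $e_i$ be the $i$th unit vector, and put $v=d^{-1/m}\mathbf 1_S$. Every off-diagonal monomial of $\tilde\A$ that contains $x_i$ vanishes at $e_i+v$. Hence $F_{\tilde\A}(e_i+v)=F_{\tilde\A}(e_i)+F_{\tilde\A}(v)$. On the other hand,
\[
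F_\A(e_i)+F_\A(v)-F_\A(e_i+v)=|S|d^{-1/m},\qquad F_\A(e_i)+F_\A(v)\le d .
\]
Comparing the two forms at these three points gives $\frac12d^{1-1/m}\le2\eps d$. Thus $d\ge(4\eps)^{-m}$, which contradicts the choice of $d$.
\end{proof}

For fixed $m$ and $n^{-1/m}\le\eps\le1/5$, this gives $\Omega(n/\eps^m)$ summands. For large $m$ we use an encoding argument of the kind used for graphs by \citet{CKST}.

\begin{theorem}\label{thm:lb2}
There is an absolute constant $c_0>0$ with the following property. If $m\ge\log n$ and $n^{-1/2}\le\eps\le c_0$, then some $M$-tensor in $\mathbb S_{m,n}$ has no $\eps$-sparsifier of size less than $c_0n^2/(\eps^2\log^2n)$.
\end{theorem}

\begin{proof}
By taking $c_0$ small we may assume that $n$ is large. Choose disjoint sets $V_1,V_2,V_3\subseteq[n]$ of size $\nu=\lfloor n/3\rfloor$. Let $G$ be a $d$-regular bipartite graph between $V_2$ and $V_3$, where $d=\lfloor10^{-5}\eps^{-2}\rfloor\in[1,\nu]$. For $S\subseteq V_1\times G$, let $F_S$ be the sum of the $f_\alpha$ with $\sigma_\alpha=1$ and $x^\alpha=x_i^{m-2}x_jx_k$, over $(i,jk)\in S$. Write $S_i=\{jk:(i,jk)\in S\}$.

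A \emph{test point} has $x_i=1$ for one $i\in V_1$, coordinates $\pm1/2$ on $V_2\cup V_3$, and zeros elsewhere. At such a point, since $2^m\ge n$,
\[
F_S(x)=\frac{m-2}m|S_i|+\frac2m2^{-m}|S|-\sum_{jk\in S_i}x_jx_k\le3\nu d .
\]
So an $\eps$-sparsifier errs there by at most $3\eps\nu d\le\nu\sqrt d/100$.

By the Gilbert--Varshamov bound, there are $2^{\Omega(\nu^2d)}$ sets $S$ whose pairwise symmetric differences have at least $\nu^2d/4$ elements. For two of them, $S$ and $S'$, choose $i$ with $|S_i\triangle S'_i|\ge\nu d/4$. Let $d_j\le d$ be the degree of $j\in V_2$ in $S_i\triangle S'_i$. Choose the signs on $V_3$ at random and those on $V_2$ optimally. By Khintchine's inequality, the bilinear parts of $F_S$ and $F_{S'}$ can be made to differ by at least
\[
\frac14\sum_j\sqrt{d_j/2}\ \ge\ \frac{\sum_jd_j}{4\sqrt{2d}}\ \ge\ \frac{\nu\sqrt d}{23}.
\]
Reversing the signs on $V_2$ reverses this difference and leaves the other parts unchanged. Hence $|F_S-F_{S'}|\ge\nu\sqrt d/23$ at some test point.

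Suppose that each $F_S$ has an $\eps$-sparsifier of size at most $s$. We may assume $s\le n^3$. A sparsifier is an $H^+$-tensor, so evaluating its comparison form at the all-ones vector gives
\[
\sum_\alpha|\tilde c_\alpha|\le\sum_i\tilde a_i\le2|S|\le n^3 .
\]
Discard the off-diagonal monomials that vanish at all test points, and those of degree greater than $\log(200n^3)$ in $V_2\cup V_3$. Round the remaining coefficients to multiples of $1/(200(s+n))$. The values at the test points change by at most $1/100$, and the result can be written with $O(s\log^2n+n\log n)$ bits.

Since $2(\nu\sqrt d+1)/100<\nu\sqrt d/23$, different sets $S$ receive different descriptions. Therefore $s\log^2n+n\log n=\Omega(n^2/\eps^2)$, which proves the theorem.
\end{proof}

\section{Conclusions}\label{sec:con}

Up to a pointwise factor $1\pm\eps$, the decomposition of a symmetric $H^+$-tensor needs about $n/\eps^m$ summands for fixed $m$, and about $n^2/\eps^2$ summands for $m\ge\log n$. The exact decomposition can need $\binom{n+m-1}{m}-n$. The power cone problems for identification and for the minimum $H$-eigenvalue shrink accordingly.

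Theorem~\ref{thm:id} identifies $H^+$-tensors up to a margin, and does not decide membership on the boundary of the cone. Our upper and lower bounds differ by logarithmic factors, and by a factor $C^m$ in the second term of \eqref{eq:r}. The exact dependence on $\eps$ remains open when $m<\log n$ and $\eps<n^{-1/m}$, and also when $\eps<n^{-1/2}$. It would be interesting to know whether $O(n/\eps^m)$ summands suffice for every fixed $m$, as they do for $m=2$.

\end{document}
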